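\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SNR}{{\rm SNR}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{One-Bit Precoding with Tapered Antenna Gains: A Constant Gap to Capacity in Polynomial Time for Large Gaussian Multi-User Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station with $n$ one-bit digital-to-analog converters can convey at most $n$ bits per channel use. With $m$ users and $\beta=n/m$ antennas per user, this leaves room for a signal-to-distortion-plus-noise ratio of order $2^{2\beta}$, whereas the quantized box-constrained precoder saturates at $O(\beta^2)$. This paper closes the exponential gap for arrays whose antennas have fixed but unequal gains. The channel is real, i.i.d.\ Gaussian and known at the transmitter, and $n$ and $m$ grow proportionally. We construct a randomized precoder that uses a constant number of matrix-vector products, and we find the limiting law of its received signal for every bounded gain profile. When the gains drop by about $6$ dB every $m$ antennas, $O((1+\beta)^2)$ products give a distortion of at most $112\cdot2^{-2\beta}$ relative to the signal. No precoder with channel-independent gains can go below $2^{-2\beta}$. With a beamforming subarray added, the scheme achieves, for every $\beta$ and every signal-to-noise ratio, a sum rate within $8$ bits per user of the sum capacity of any one-bit array with channel-independent gains and the same total power. Efficient precoding with equal gains is not settled here.
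\end{abstract}

\section{Introduction}
One-bit digital-to-analog converters (DACs) lower the cost and the power consumption of a large antenna array, but they turn precoding into a discrete problem. For each symbol vector, the base station must select one of $2^n$ sign patterns so that all $m$ users receive approximately their own symbols. The basic question is how much of the performance offered by these patterns can be obtained at a reasonable computational cost.

Let $\beta=n/m$. A counting argument allows $\beta$ bits per user, that is, a signal-to-distortion-plus-noise ratio (SDNR) of order $2^{2\beta}$. Ma, Kammoun, Alouini and Al-Naffouri \cite{ma} determined the asymptotic SDNR of the quantized box-constrained precoder and showed that the box can be tuned to reduce the quantization noise. Their formula implies that no tuning gives more than $O(\beta^2)$, at any transmit power (Proposition \ref{prop:box}). This corresponds to about $\log_2\beta$ bits per user.

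In \cite{ma}, all antennas share one quantization level. We let the level depend on the antenna, as it would with a fixed attenuator behind each DAC. We show that a geometric taper of the levels, together with a suitable algorithm, recovers all $\beta$ bits per user up to an additive constant.

\noindent{\bf Related works.} Linear precoding followed by quantization was analyzed through Bussgang's decomposition in \cite{saxena,jacobsson}, and rigorously in \cite{wu1}. Non-linear precoders based on convex relaxations were proposed in \cite{jacobsson}. Exact asymptotics are known for the box relaxation \cite{ma} and for the squared-infinity-norm relaxation \cite{wu2}. The optimal discrete precoder was studied by the replica method in \cite{sedaghat}. These works use a common level for all antennas.

For equal levels and a zero target, precoding is a discrepancy problem. Sign patterns with an error exponentially small in $n/m$ exist \cite{tmr}, but in the proportional regime the known efficient algorithms, such as those of \cite{lm,bs}, reach only polynomially small errors. There is evidence that this gap is real. Stable algorithms cannot close it \cite{gkpx}, and closing it would solve worst-case lattice problems \cite{vv}.

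Our construction builds on several existing ideas. Exponential power allocation makes successive decoding and encoding efficient for sparse regression codes \cite{jb,vst}, where optimality requires sections of growing size; one antenna offers only two choices. Power allocation also removes the bottleneck of iterative multi-user detection \cite{cmt}. Building a solution from orthogonal martingale increments is the principle of incremental message passing \cite{montanari,as}. The martingale we use is the one of stochastic localization \cite{eldan,ams}. The analysis uses Bolthausen's conditioning argument \cite{bolthausen}, with explicit projections as in \cite{bmn}, and the I-MMSE relation \cite{gsv}.

\noindent{\bf Contributions.} The following results hold for real i.i.d.\ Gaussian channels known at the transmitter.
\begin{enumerate}
\item A new precoder with an exact analysis: for every bounded gain profile, each user asymptotically sees a scalar Gaussian channel with explicit parameters (Theorem \ref{th:law}).
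\item One bit per antenna in polynomial time: with geometric gains, the asymptotic distortion is within a factor $112$ of the counting bound for every $\beta$ (Theorem \ref{th:geo}). A blockwise version attains the optimal exponent, up to a factor $1-\epsilon$, whenever $m/\log n$ and $n/m$ are large enough (Corollary \ref{cor:all}).
\item A constant gap to capacity: for every $\beta$ and signal-to-noise ratio (SNR), symbol-by-symbol precoding with single-user codes is asymptotically within $8$ bits per user of the sum capacity (Theorem \ref{th:cap}). The benchmark allows any channel-independent gains of the same total power, equal gains included, and unlimited computation.
\end{enumerate}
We know of no earlier polynomial-time one-bit precoder with either of the last two guarantees.

Section \ref{sec:model} sets up the model, and Section \ref{sec:limits} gives the benchmarks. Section \ref{sec:main} describes the precoder and states the main theorems, and Section \ref{sec:num} evaluates the bounds. The proofs are in the appendices.

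\noindent{\bf Notations.} We write $\|\cdot\|$ for the Euclidean and operator norms and $\odot$ for the entrywise product. Scalar functions act entrywise on vectors, and $(a)_+=\max(a,0)$. The variable $G$ is standard Gaussian, with density $\phi$ and distribution function $\Phi$, and $Q=1-\Phi$. The Wasserstein distance of order two is $\mathcal{W}_2$.

\section{System model and problem formulation}\label{sec:model}
A base station with $n$ antennas serves $m$ single-antenna users through the channel
\begin{equation}
{\bf y}={\bf Hx}+{\bf z},\qquad {\bf x}={\bf L}\odot{\bf b},\qquad {\bf b}\in\{\pm1\}^n, \label{eq:model}
\end{equation}
where ${\bf z}\sim\mathcal{N}({\bf 0},\sigma^2{\bf I}_m)$. The precoder chooses the signs ${\bf b}$. The gains $L_i\ge0$ belong to the hardware and depend on neither the channel nor the data. The transmit power is $\frac1m\sum_iL_i^2$. Under a power budget $P$, we set $\SNR=P/\sigma^2$.

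\begin{assumption}[Growth rate]\label{as:growth}
$m\to\infty$ and $n/m\to\beta\in(0,\infty)$.
\end{assumption}
\begin{assumption}[Channel]\label{as:channel}
The entries of ${\bf H}\in\R^{m\times n}$ are i.i.d.\ $\mathcal{N}(0,1/m)$. The matrix is known at the base station and is independent of the data and the noise.
\end{assumption}
The variance is $1/n$ in \cite{ma}, which only rescales the gains. For equal gains our $\SNR$ is the transmit SNR of \cite{ma}, and the load there is $\delta=1/\beta$. We use three performance measures.

\noindent{\bf Distortion.} For a target ${\bf r}\in\R^m$ independent of ${\bf H}$, the distortion is $\frac1m\|{\bf Hx}-{\bf r}\|^2$.

\noindent{\bf SDNR and bit error rate.} Let the symbols $s_1,\dots,s_m$ be i.i.d.\ copies of a variable $S$ with $\E S^2=1$. If the users divide their observations by $\xi>0$, then ${\rm SDNR}=(\frac1m\E\|{\bf y}/\xi-{\bf s}\|^2)^{-1}$. For BPSK symbols, the bit error rate (BER) is the fraction of users with ${\rm sign}(y_k)\ne s_k$.

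\noindent{\bf Sum capacity.} For fixed ${\bf H}$ and ${\bf L}$, let $C({\bf H},{\bf L})$ be the sum capacity of the broadcast channel \eqref{eq:model}, in bits per channel use.

Operation counts refer to real arithmetic. Drawing a random number and evaluating a fixed scalar function have unit cost.

\section{Limits of one-bit precoding}\label{sec:limits}
The first benchmark is the usual sphere-covering bound. It holds for all precoders and all receiver scalings.
\begin{proposition}[Counting bound]\label{prop:count}
Under Assumption \ref{as:channel}, for $m\ge2$, all gains, every ${\bf r}\ne{\bf 0}$ and every $D\in(0,1)$,
$$
\Pb\Big[\min_{{\bf b}\in\{\pm1\}^n,\,c\in\R}\|c\,{\bf H}({\bf L}\odot{\bf b})-{\bf r}\|^2\le D\|{\bf r}\|^2\Big]\le2^nD^{(m-1)/2}.
$$
\end{proposition}
\begin{proof}See Appendix \ref{app:limits}.\end{proof}
Under Assumption \ref{as:growth}, the distortion relative to the signal is therefore at least $2^{-2\beta}-o(1)$ with probability tending to one. Box relaxation followed by quantization remains far from this bound.
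\begin{proposition}[Ceiling of the quantized box-constrained precoder]\label{prop:box}
For every box size, regularization parameter, common level and noise variance, the limiting SDNR given in \cite[Theorem 8]{ma} is at most $\frac6\pi\beta^2e^{\pi/(4\beta^2)}$.
\end{proposition}
\begin{proof}See Appendix \ref{app:limits}.\end{proof}

Unequal gains suggest a greedy rule, in which each antenna in turn is matched to the current residual ${\bf r}$. For a fresh channel column ${\bf h}$,
$$
\min_{L\geq 0}\E\|{\bf r}-L\,{\rm sign}({\bf h}^T{\bf r}){\bf h}\|^2=\Big(1-\frac{2}{\pi m}\Big)\|{\bf r}\|^2 .
$$
Such a hard decision yields only $1/(\pi\ln2)\approx0.46$ bit per antenna. To collect the whole bit, we decide the signs gradually.

\section{Performance analysis of the tapered precoder}\label{sec:main}
\subsection{Description of the precoder}
Each antenna imitates a receiver that learns one bit through Gaussian noise. Let $B$ be uniform on $\{\pm1\}$, let $(W_\gamma)$ be an independent standard Brownian motion, and set $Y_\gamma=\gamma B+W_\gamma$. The posterior mean of $B$ is the martingale $\tanh Y_\gamma$, and its mean square error is
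$$
M(\gamma)=\E[1-\tanh^2Y_\gamma].
$$
The process $Y$ is Markov, and one transition can be generated from one Gaussian number. For $y,g\in\R$ and $\eta\ge0$, put $p=(1+\tanh y)/2$ and
\begin{equation}
\Psi(y,\eta,g)=y+\sqrt\eta\,\tau,\quad\text{where }\tau\text{ solves }\ p\,\Phi(\tau-\sqrt\eta)+(1-p)\Phi(\tau+\sqrt\eta)=\Phi(g). \label{eq:psi}
\end{equation}
Then $\Psi(y,\eta,G)$ has the law of $Y_{\gamma+\eta}$ given $Y_\gamma=y$. For $\gamma\le\gamma'$ and $G$ independent of $Y_\gamma$, define the continuous function
$$
a(\gamma,\gamma')=\E\big[G\tanh\Psi(Y_\gamma,\gamma'-\gamma,G)\big].
$$

\begin{assumption}[Gain profile]\label{as:gain}
The gains are uniformly bounded, and $\frac1m\sum_i\delta_{L_i}$ converges weakly to a measure $\varpi$ that is not concentrated at $0$.
\end{assumption}

A \emph{schedule} is a sequence $0=t_0<t_1<\dots<t_K$, with $K\ge1$ independent of $m$. Write $\Delta_k=t_{k+1}-t_k$ and
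$$
f(t)=\int\ell^2M(\ell^2t)\,\varpi(d\ell).
$$
For $0\le k<K$, let
$$
v_k=f(t_k)-f(t_{k+1}),\qquad \alpha_k=\int\ell\,a(\ell^2t_k,\ell^2t_{k+1})\,\varpi(d\ell).
$$
Set also $v_K=f(t_K)$ and $\alpha_K=\alpha_{K+1}=0$. These constants are computed offline. All $v_k$ are positive, and Lemma \ref{lem:stein} in Appendix \ref{app:lemmas} gives
\begin{equation}
\alpha_k\ge\sqrt{\Delta_k}\,f(t_{k+1})>0,\qquad 0\le k<K. \label{eq:alpha}
\end{equation}

\begin{algorithm}[h]
\caption{Precoding of a target ${\bf r}$}\label{alg}
\begin{algorithmic}[1]
\STATE Set ${\bf e}_0={\bf r}/\|{\bf r}\|$, ${\bf q}_0={\bf 0}\in\R^n$ and $v_{-1}=\|{\bf r}\|^2/m$.
\FOR{$k=0,\dots,K-1$}
\STATE Let $\bPi_k$ and ${\bf E}_k$ be the orthogonal projectors on ${\rm span}({\bf w}_0,\dots,{\bf w}_{k-1})$ and ${\rm span}({\bf e}_0,\dots,{\bf e}_k)$.
\STATE Draw fresh independent $\boldsymbol\omega_k,\boldsymbol\omega_k'\sim\mathcal{N}({\bf 0},{\bf I}_n)$, and set ${\bf g}_k=\sqrt m\,({\bf I}-\bPi_k){\bf H}^T{\bf e}_k+\bPi_k\boldsymbol\omega_k$.
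\STATE With $\mu_k=\min(1,\sqrt{v_{k-1}}/\alpha_k)$, set $q_{k+1,i}=\Psi\big(q_{k,i},\,L_i^2\Delta_k,\,\mu_kg_{k,i}+\sqrt{1-\mu_k^2}\,\omega'_{k,i}\big)$ for all $i$.
\STATE Set ${\bf w}_k={\bf L}\odot(\tanh{\bf q}_{k+1}-\tanh{\bf q}_k)$.
\STATE Let ${\bf e}_{k+1}$ be the unit vector along $-({\bf I}-{\bf E}_k){\bf H}({\bf I}-\bPi_k){\bf w}_k$.
\ENDFOR
\STATE Draw the $b_i\in\{\pm1\}$ independently with means $\tanh q_{K,i}$, and transmit ${\bf x}={\bf L}\odot{\bf b}$.
\end{algorithmic}
\end{algorithm}

The precoder is Algorithm \ref{alg}. If a vector to be normalized is zero, we take a uniformly random unit vector orthogonal to the previous ${\bf e}_j$. The algorithm uses $2K$ matrix-vector products and $O(Kmn+K^2(m+n))$ operations in total.

\subsection{Asymptotic distribution of the received signal}
For $\nu\ge0$, put $v_{-1}=\nu$ and
\begin{equation}
d_k=(\sqrt{v_{k-1}}-\alpha_k)_+\quad(0\le k\le K+1),\qquad D(\nu)=\sum_{k=0}^{K+1}d_k^2=\sum_{k=0}^{K-1}d_k^2+f(t_{K-1}). \label{eq:D}
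\end{equation}
Only $d_0$ depends on $\nu$.

\begin{theorem}[Distortion and law of the received signal]\label{th:law}
Under Assumptions \ref{as:growth}--\ref{as:gain}, the following hold for every schedule.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ there are $c>0$ and $m_0$ such that, for all $m\ge m_0$ and all ${\bf r}\in\R^m$,
$$
\Pb\Big[\Big|\tfrac1{\sqrt m}\|{\bf Hx}-{\bf r}\|-\sqrt{D(\|{\bf r}\|^2/m)}\Big|>\epsilon\Big]\le e^{-cm}.
$$
\item[(b)] Let ${\bf r}=\sqrt\nu\,{\bf s}$ with $\nu>0$, and put $\xi=\min(\sqrt\nu,\alpha_0)$ and $\zeta=\sum_{k=1}^{K+1}d_k^2$. The empirical law of the pairs $([{\bf Hx}]_k,s_k)$ converges in $\mathcal{W}_2$, in probability, to the law of $(\xi S+\sqrt\zeta\,G,S)$, with $G$ independent of $S$. Moreover, ${\rm SDNR}\to\xi^2/(\zeta+\sigma^2)$, and for BPSK the BER converges in probability to $Q(\xi/\sqrt{\zeta+\sigma^2})$.
\end{enumerate}
\end{theorem}
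\begin{proof}See Appendix \ref{app:law}.\end{proof}

Formula \eqref{eq:D} has a simple reading. Iteration $k-1$ creates interference of power $v_{k-1}$ along ${\bf e}_k$, and iteration $k$ can cancel an amplitude of up to $\alpha_k$ along that direction. By \eqref{eq:alpha}, nothing is left if
\begin{equation}
f(t_{k-1})-f(t_k)\le\Delta_k\,f(t_{k+1})^2. \label{eq:adm}
\end{equation}
For small equal steps this becomes $-f'\le f^2$. Suppose, informally, that the gains are halved every $m$ antennas and extend indefinitely in both directions. The I-MMSE relation then gives
$$
f(t)=\frac1{2\ln2}\int_0^\infty M(\lambda t)\,d\lambda=\frac1t ,
$$
so $-f'=f^2$ at every $t$. The taper that the algorithm can just follow is thus the one allowed by the counting bound. The next theorem makes this rigorous, including the effects of finite steps and of both ends of the taper.

\subsection{Geometric gains}
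\begin{theorem}[One bit per antenna]\label{th:geo}
Let $\beta,\nu>0$, and let Assumptions \ref{as:growth} and \ref{as:channel} hold. Put
\begin{equation}
\theta=\frac1{25(1+\beta)},\qquad\kappa=e^{3\theta},\qquad L_i=\sqrt{51\nu}\;2^{-i/(\kappa m)}\quad(1\le i\le n). \label{eq:gains}
\end{equation}
The transmit power is at most $42\nu$. There is an explicit schedule with $K\le40(1+\beta)^2$ for which
$$
D(\nu')\le112\cdot2^{-2\beta}\,\nu\qquad\text{for all }\nu'\le\nu .
$$
For ${\bf r}=\sqrt\nu\,{\bf s}$, the noiseless limiting SDNR satisfies $\xi^2/\zeta\ge2^{2\beta}/112-1$.
\end{theorem}
\begin{proof}See Appendix \ref{app:geo}.\end{proof}

The loss with respect to Proposition \ref{prop:count} is thus below $3.5$ bits per user, whatever $\beta$ is. The gains span about $6\beta$ dB, which is the order of the SDNR they produce.

Theorem \ref{th:geo} lets $m$ grow at fixed $\beta$. Restarting the algorithm on the true residual after each block of antennas removes this restriction.
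\begin{corollary}[Arbitrary antenna-to-user ratio]\label{cor:all}
For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ with the following property. Under Assumption \ref{as:channel}, for all $m\ge C_\epsilon$ and $n\ge C_\epsilon m$, there are gains of power at most $43$ and a precoder using at most $C_\epsilon mn$ operations such that, whenever $\|{\bf r}\|^2\le m$,
$$
\Pb\Big[\tfrac1m\|{\bf Hx}-{\bf r}\|^2\le2^{-2(1-\epsilon)n/m}\Big]\ge1-ne^{-m/C_\epsilon}.
$$
\end{corollary}
\begin{proof}See Appendix \ref{app:geo}.\end{proof}

\subsection{Sum capacity}
At finite SNR, the antennas must provide array gain as well as resolution. The trade-off is described by
\begin{equation}
R^\star=\max\big\{R\in[0,\beta]:\ 2^{2R}-1\le\SNR\,(1+\beta-R)\big\}. \label{eq:Rstar}
\end{equation}
When $R^\star\ll\beta$, this is close to the familiar $\frac12\log_2(1+\beta\,\SNR)$. It equals $\beta$ once $\SNR\ge2^{2\beta}-1$.

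\begin{theorem}[Constant gap to the sum capacity]\label{th:cap}
Fix $\beta,P,\sigma^2>0$, let $n=\lfloor\beta m\rfloor$, and let Assumption \ref{as:channel} hold. Each of the following holds with probability tending to one over ${\bf H}$.
\begin{enumerate}
\item[(a)] For any deterministic sequence of gains of power at most $P$, we have $C({\bf H},{\bf L})\le m(R^\star+3)$.
\item[(b)] There are deterministic gains of power at most $P$, and a symbol-by-symbol precoder using $O((1+R^\star)^2)$ matrix-vector products, for which independent single-user Gaussian codebooks achieve a sum rate of at least $m(R^\star-5)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:cap}.\end{proof}

The array in part (b) has two groups. About $(1+\beta-R^\star)m$ antennas of equal gain transmit the signs of the matched filter. The others are tapered and cancel the interference of the first group by Algorithm \ref{alg}. No dirty-paper coding is used. The complexity claim concerns the precoder, not the outer single-user codes.

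\section{Numerical results}\label{sec:num}
Table \ref{tab} evaluates the closed-form bounds on the noiseless large-system SDNR. It contains no simulations. The guarantee of Theorem \ref{th:geo} exceeds the ceiling of the box-constrained precoder at $\beta=8$, and the difference is almost $49$ dB at $\beta=16$. At $\beta=6$ our constants are too coarse to show a gain. The table compares interference floors only, since the gains \eqref{eq:gains} by themselves give no array gain.

\begin{table}[h]
\centering
\caption{Bounds on the noiseless limiting SDNR, in dB}\label{tab}
\begin{tabular}{l|cccc}
Antennas per user $\beta$ & 6 & 8 & 12 & 16\\\hline
Quantized box-constrained precoder, at most & 18.5 & 21.0 & 24.5 & 27.0\\
Tapered precoder, at least & 15.5 & 27.6 & 51.7 & 75.8\\
Any one-bit precoder, at most & 36.2 & 48.2 & 72.3 & 96.4
\end{tabular}
\end{table}

\section{Conclusion}
On large i.i.d.\ Gaussian channels, the exponential gap between efficient and optimal one-bit precoding disappears when the antenna gains can be designed. A fixed geometric taper and a constant number of matrix-vector products suffice to come within a constant number of bits per user of the sum capacity. The analysis assumes exact knowledge of the channel and of the gains. The effect of errors in that knowledge, the best constants, and the equal-gain problem are left open.

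\appendices

\section{Proofs of Propositions \ref{prop:count} and \ref{prop:box}}\label{app:limits}
\noindent{\bf Proposition \ref{prop:count}.} If ${\bf L}={\bf 0}$ the event is empty. Otherwise, for fixed ${\bf b}$, the direction of ${\bf H}({\bf L}\odot{\bf b})$ is uniform. The minimum over $c$, divided by $\|{\bf r}\|^2$, is the squared sine of its angle with ${\bf r}$. This has the Beta$(h,\frac12)$ law with $h=(m-1)/2$. The substitution $t=Du$ gives
$$
\int_0^Dt^{h-1}(1-t)^{-1/2}dt\le D^h\int_0^1u^{h-1}(1-u)^{-1/2}du .
$$
So each ${\bf b}$ succeeds with probability at most $D^h$, and a union bound finishes the proof.

\noindent{\bf Proposition \ref{prop:box}.} By \cite[Proposition 1 and Theorem 8]{ma}, the limit is $\xi_0^2/(\zeta_0+\sigma^2)$, where
$$
\xi_0=L\beta\sqrt{2/\pi}\,/\tau_0,\qquad\zeta_0=\E(L-\xi_0|X|)^2 .
$$
Here $L$ is the common level, $X$ is $G/\alpha$ clipped to the box, and the constants satisfy $\alpha\ge1/\tau_0$ and $\tau_0^2=\beta(1+\E X^2)$. Hence $\xi_0^2\le2\beta L^2/\pi$ and $\xi_0|X|\le L\beta\sqrt{2/\pi}\,|G|$. On $[0,\sqrt{\pi/2}/\beta]$, the density of $|G|$ is at least $\sqrt{2/\pi}\,e^{-\pi/(4\beta^2)}$. Therefore
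$$
\zeta_0\ge L^2\,\E\big(1-\beta\sqrt{2/\pi}\,|G|\big)_+^2\ge\frac{L^2}{3\beta}e^{-\pi/(4\beta^2)},
$$
and the bound on $\xi_0^2/\zeta_0$ follows.

\section{Proof of Theorem \ref{th:law}}\label{app:law}
For the analysis we add an iteration $k=K$. It defines $\bPi_K$, ${\bf E}_K$, ${\bf g}_K$ and ${\bf e}_{K+1}$ by lines 3, 4 and 7, with
$$
{\bf w}_K={\bf L}\odot({\bf b}-\tanh{\bf q}_K),\qquad\mu_K=0 .
$$
Then ${\bf x}=\sum_{k=0}^K{\bf w}_k$. Write $\tilde{\bf w}_k=({\bf I}-\bPi_k){\bf w}_k$ and ${\bf E}_{-1}={\bf 0}$, and assume $m>K+2$.

\noindent{\underline{Step 1: Gaussian conditioning.}} Let $\mathcal{F}_k$ be generated by ${\bf e}_0$, by the auxiliary randomness used before iteration $k$, and by ${\bf H}^T{\bf e}_j$ and ${\bf H}\tilde{\bf w}_j$ for $j<k$. We claim that, given $\mathcal{F}_k$, the block $({\bf I}-{\bf E}_{k-1}){\bf H}({\bf I}-\bPi_k)$ has the law it would have if ${\bf H}$ were replaced by an independent copy. This is clear for $k=0$. Assume it for $k$.

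The unit vector ${\bf e}_k$ is $\mathcal{F}_k$-measurable and lies in the range of ${\bf I}-{\bf E}_{k-1}$. So the block splits into two conditionally independent Gaussian parts,
$$
{\bf e}_k^T{\bf H}({\bf I}-\bPi_k)\qquad\text{and}\qquad({\bf I}-{\bf E}_k){\bf H}({\bf I}-\bPi_k).
$$
The first part, completed by $\bPi_k\boldsymbol\omega_k$, shows that ${\bf g}_k$ is $\mathcal{N}({\bf 0},{\bf I}_n)$ and independent of $\mathcal{F}_k$. It also determines ${\bf H}^T{\bf e}_k$, because ${\bf H}\bPi_k$ is $\mathcal{F}_k$-measurable.

Now condition on the first part and on the new auxiliary randomness. This fixes $\tilde{\bf w}_k$, which lies in the range of ${\bf I}-\bPi_k$. The second part then splits into the independent pieces $({\bf I}-{\bf E}_k){\bf H}\tilde{\bf w}_k$ and $({\bf I}-{\bf E}_k){\bf H}({\bf I}-\bPi_{k+1})$. The first of these determines ${\bf H}\tilde{\bf w}_k$, so the claim holds for $k+1$.

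The same splitting shows that ${\bf e}_{k+1}$ is conditionally uniform among the unit vectors orthogonal to ${\bf e}_0,\dots,{\bf e}_k$, and that
$$
({\bf I}-{\bf E}_k){\bf H}\tilde{\bf w}_k=-\|\tilde{\bf w}_k\|\frac{\chi_k}{\sqrt m}\,{\bf e}_{k+1},
$$
where $\chi_k^2$ is chi-square with $m-k-1$ degrees of freedom. For $j\le k$ we have $\bPi_j\tilde{\bf w}_k={\bf 0}$, and so $\sqrt m\,{\bf e}_j^T{\bf H}\tilde{\bf w}_k={\bf g}_j^T\tilde{\bf w}_k$. We obtain the exact identity
\begin{equation}
\frac{{\bf H}\tilde{\bf w}_k}{\sqrt m}=\sum_{j=0}^k\frac{{\bf g}_j^T\tilde{\bf w}_k}{m}\,{\bf e}_j-\frac{\|\tilde{\bf w}_k\|}{\sqrt m}\,\frac{\chi_k}{\sqrt m}\,{\bf e}_{k+1}. \label{eq:exact}
\end{equation}

\noindent{\underline{Step 2: Inner products.}} By Step 1, the vectors ${\bf g}_k$ and $\boldsymbol\omega'_k$ are i.i.d.\ standard Gaussian. Hence the histories of different antennas are independent. The last argument of $\Psi$ in line 5 is standard Gaussian and independent of the past. So $(q_{k,i})_k$ has the law of $(Y_{L_i^2t_k})_k$, and $w_{k,i}$ has conditional mean zero given $\mathcal{F}_k$. For $j<k\le K$ this gives
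$$
\E[w_{j,i}w_{k,i}]=\E[g_{j,i}w_{k,i}]=0 .
$$
For $k<K$, the martingale property and Gaussian regression give
$$
\E w_{k,i}^2=L_i^2\big(M(L_i^2t_k)-M(L_i^2t_{k+1})\big),\qquad\E[g_{k,i}w_{k,i}]=\mu_kL_i\,a(L_i^2t_k,L_i^2t_{k+1}).
$$
Finally, $\E w_{K,i}^2=L_i^2M(L_i^2t_K)$ and $\E[g_{K,i}w_{K,i}]=0$.

Since $|w_{k,i}|\le2L_i$, all these products are uniformly sub-Gaussian. Fix a small $\eta>0$. By Assumption \ref{as:gain} and Hoeffding's inequality, for large $m$ and outside an event of exponentially small probability,
\begin{equation}
\Big|\frac{{\bf w}_j^T{\bf w}_k}{m}-v_k{\bf 1}_{\{j=k\}}\Big|\le\eta,\qquad\Big|\frac{{\bf g}_j^T{\bf w}_k}{m}-\mu_k\alpha_k{\bf 1}_{\{j=k\}}\Big|\le\eta\qquad(0\le j\le k\le K). \label{eq:conc}
\end{equation}
Outside a further exponentially unlikely event, $|\chi_k/\sqrt m-1|\le\eta$, $\|{\bf g}_k\|\le2\sqrt n$ and $\|{\bf H}\|\le2+\sqrt\beta$. All bounds are uniform in ${\bf r}$, which enters only through ${\bf e}_0$ and $\mu_0\in[0,1]$.

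\noindent{\underline{Step 3: Telescoping.}} Every $v_k$ is positive, so \eqref{eq:conc} implies $\|{\bf w}_k-\tilde{\bf w}_k\|\le C\eta\sqrt m$. Here $C$ depends only on the profile and the schedule. Substituting in \eqref{eq:exact} gives
$$
\Big\|\frac{{\bf Hw}_k}{\sqrt m}-\mu_k\alpha_k{\bf e}_k+\sqrt{v_k}\,{\bf e}_{k+1}\Big\|\le C\eta .
$$
We sum over $k$, using ${\bf r}=\sqrt{mv_{-1}}\,{\bf e}_0$ and $\sqrt{v_{k-1}}-\mu_k\alpha_k=d_k$. With a larger $C$,
\begin{equation}
\Big\|\frac{{\bf r}-{\bf Hx}}{\sqrt m}-\sum_{k=0}^{K+1}d_k{\bf e}_k\Big\|\le C\eta . \label{eq:tele}
\end{equation}
The ${\bf e}_k$ are orthonormal, which proves (a).

For (b), condition on ${\bf s}$. Since $\|{\bf s}\|^2/m\to1$, equation \eqref{eq:tele} shows that ${\bf Hx}$ differs from $\xi{\bf s}-\sqrt m\sum_{k\ge1}d_k{\bf e}_k$ by a vector of norm $o(\sqrt m)$, in probability. By Step 1, $({\bf e}_1,\dots,{\bf e}_{K+1})$ is a uniformly random orthonormal frame in ${\bf s}^\perp$. Hence $-\sqrt m\sum_{k\ge1}d_k{\bf e}_k$ is uniform on the sphere of radius $\sqrt{m\zeta}$ in ${\bf s}^\perp$.

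This vector can be coupled within distance $o(\sqrt m)$ to $\sqrt\zeta\,{\bf g}$, with ${\bf g}$ standard Gaussian and independent of ${\bf s}$. The law of large numbers now gives the $\mathcal{W}_2$ limit. The BER limit follows because $\zeta>0$. The SDNR limit follows from uniform integrability, since $\|{\bf Hx}\|^2\le\|{\bf H}\|^2\|{\bf L}\|^2$.

\section{Proofs of Theorem \ref{th:geo} and Corollary \ref{cor:all}}\label{app:geo}
Multiplying the gains and the target by a constant, and dividing the schedule by its square, does not change ${\bf b}$. We may therefore take $\nu=1/51$. Put
$$
c_\kappa=\frac{\kappa}{2\ln2},\qquad\lambda_0=2^{-2\beta/\kappa}.
$$
Since $\theta<0.04$, we have $1<\kappa<1.128$ and $c_\kappa<0.814$. The power is at most $\int_0^\infty2^{-2u/\kappa}du=c_\kappa<42\nu$. The squared gains have limiting density $c_\kappa/\lambda$ on $[\lambda_0,1]$, so
$$
f(t)=c_\kappa\int_{\lambda_0}^1M(\lambda t)\,d\lambda .
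$$
We first work with the taper continued down to zero:
$$
F(t)=c_\kappa\int_0^1M(\lambda t)\,d\lambda=\frac{\kappa J(t)}{t},\qquad J(t)=\frac1{2\ln2}\int_0^tM(\gamma)\,d\gamma .
$$
By Lemma \ref{lem:mmse}, $J$ increases from $0$ to $1$.

\noindent{\underline{Step 1: Differential inequalities.}} We show that the increasing function $U=1/F$ satisfies
\begin{equation}
\frac{U'}{U}\le\frac12,\qquad\frac{U'}{U}\le\frac1t,\qquad U'\le\frac1\kappa . \label{eq:U}
\end{equation}
Lemma \ref{lem:mmse} gives $-F'(t)\le c_\kappa\int_0^1\lambda M(\lambda t)\,d\lambda$. As $\lambda$ increases while $M(\lambda t)$ decreases, Chebyshev's integral inequality bounds this by $F(t)/2$. This is the first inequality. The second holds because $tF(t)$ increases.

For the third, we distinguish two cases. If $J(t)\ge t/2$, then $U(t)\le2/\kappa$, and the first inequality gives $U'\le1/\kappa$. Suppose instead that $J(t)<t/2$. Lemma \ref{lem:mmse} gives $M\le-2M'$, hence $\int_t^\infty M\le2M(t)$, that is, $1-J\le2J'$. Therefore $J(1-J)\le tJ'$, and
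$$
\kappa U'=\frac{J-tJ'}{J^2}\le1 .
$$

\noindent{\underline{Step 2: The schedule.}} Define
\begin{equation}
t_0=0,\qquad\Delta_k=\max\big\{0.04\cdot0.84^k,\ \theta\max(1,t_k)\big\},\qquad t_{k+1}=t_k+\Delta_k . \label{eq:schedule}
\end{equation}
Let $K$ be the least integer with $t_{K-1}\ge1/\lambda_0$. The sequence reaches $1$ within $1+1/\theta$ steps, and afterwards it grows by a factor $1+\theta$ per step. Hence
$$
K\le3+\frac1\theta+\frac{2\beta\ln2}{\ln(1+\theta)}\le40(1+\beta)^2 .
$$
We claim that $F$ satisfies \eqref{eq:adm} for every $k\ge1$. With $U_k=U(t_k)$, the claim reads
\begin{equation}
(U_k-U_{k-1})\Big(\frac{U_{k+1}}{U_k}\Big)^2\frac{U_k}{U_{k-1}}\le\Delta_k . \label{eq:claim}
\end{equation}
Let $k_0$ be the least integer with $0.04\cdot0.84^{k_0}\le\theta$.

Suppose $1\le k\le k_0$. By induction, $\Delta_{k-1}=0.04\cdot0.84^{k-1}$, $t_k<1/4$, and $0.84\,\Delta_{k-1}\le\Delta_k\le0.04$. Since $U(0)\le2\ln2$, the first inequality in \eqref{eq:U} gives $U'\le e^{1/8}\ln2<0.786$ on $[0,1/4]$. It also bounds each of the three ratios in \eqref{eq:claim} by $e^{0.02}$. The left side of \eqref{eq:claim} is thus at most
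$$
0.786\,e^{0.06}\Delta_{k-1}<0.84\,\Delta_{k-1}\le\Delta_k .
$$

Suppose $k>k_0$. For $j\in\{k-1,k\}$ we have $\Delta_j=\theta\max(1,t_j)$, so $\Delta_{k-1}\le\Delta_k$. The first two inequalities in \eqref{eq:U} give $U_{j+1}/U_j\le e^\theta$. By the third, the left side of \eqref{eq:claim} is at most $e^{3\theta}\Delta_{k-1}/\kappa=\Delta_{k-1}\le\Delta_k$. This proves the claim.

For the first iteration, \eqref{eq:U} gives
\begin{equation}
\Delta_0F(t_1)^2\ge\frac{0.04\,e^{-0.04}}{(2\ln2)^2}>0.0199>\frac1{51}. \label{eq:first}
\end{equation}

\noindent{\underline{Step 3: Truncating the taper.}} The difference $F-f=c_\kappa\int_0^{\lambda_0}M(\lambda t)\,d\lambda$ is decreasing in $t$ and lies in $[0,c_\kappa\lambda_0]$. In particular, $v_{k-1}\le F(t_{k-1})-F(t_k)$ for $1\le k\le K$. Let $v_{-1}\le1/51$. Step 2, \eqref{eq:first} and \eqref{eq:alpha} give, for $0\le k<K$,
$$
\sqrt{v_{k-1}}\le\sqrt{\Delta_k}\,F(t_{k+1})\le\alpha_k+\sqrt{\Delta_k}\,c_\kappa\lambda_0 .
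$$
Thus $d_k^2\le\Delta_kc_\kappa^2\lambda_0^2$. We also have $f(t_{K-1})\le\kappa/t_{K-1}\le\kappa\lambda_0$. Every step satisfies $\Delta_k\le0.04\max(1,t_k)$, so $t_K\le1.04^2/\lambda_0$. By \eqref{eq:D},
$$
D(v_{-1})\le t_Kc_\kappa^2\lambda_0^2+\kappa\lambda_0\le(1.04^2\cdot0.814^2+1.128)\lambda_0<1.85\,\lambda_0 .
$$
Finally, $\beta/\kappa\ge\beta-3\theta\beta\ge\beta-0.12$, so $\lambda_0<1.182\cdot2^{-2\beta}$. Since $1.85\cdot1.182\cdot51<112$, the bound on $D$ follows.

For the SDNR, observe that
$$
\frac{\nu\zeta}{\xi^2+\zeta}=\min_{c\in\R}\big[(\sqrt\nu-c\xi)^2+c^2\zeta\big]\le(\sqrt\nu-\xi)^2+\zeta=D(\nu).
$$
Hence $1+\xi^2/\zeta\ge\nu/D(\nu)$, which completes the proof of Theorem \ref{th:geo}.

\noindent{\bf Corollary \ref{cor:all}.} Fix the integer $\beta=\lceil7/\epsilon\rceil$. Form $N=\lfloor n/(\beta m)\rfloor$ blocks of $\beta m$ antennas, and give gain zero to the remaining antennas. Block $j=0,\dots,N-1$ has the gains \eqref{eq:gains} with $\nu_j=2^{(7-2\beta)j}$. The total power is at most $42\sum_j\nu_j\le43$.

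Block $j$ runs Algorithm \ref{alg} on the residual ${\bf r}_j$ left by the earlier blocks, starting from ${\bf r}_0={\bf r}$. This residual is independent of the columns of block $j$. Since $112<2^7$, Theorems \ref{th:law}(a) and \ref{th:geo} apply as follows. If $\|{\bf r}_j\|^2\le m\nu_j$, then $\|{\bf r}_{j+1}\|^2\le m\nu_{j+1}$ except with probability $e^{-cm}$, provided that $m\ge m_0$. By scale invariance, $c$ and $m_0$ depend only on $\beta$.

A union bound gives distortion at most $\nu_N$ with probability at least $1-ne^{-cm}$. If $n/m\ge2\beta/\epsilon$, then
$$
(2\beta-7)N\ge\Big(2-\frac7\beta\Big)\frac nm-2\beta\ge2(1-\epsilon)\frac nm .
$$
Each block costs $O_\epsilon(m^2)$ operations, so the total cost is $O_\epsilon(mn)$.

\section{Proof of Theorem \ref{th:cap}}\label{app:cap}
\subsection{Converse}
Let $\mathcal{A}=\{i:L_i^2>P\}$. It has at most $m$ elements, so the submatrix ${\bf H}_{\mathcal A}$ satisfies $\|{\bf H}_{\mathcal A}\|^2\le5$ with probability tending to one. Let ${\bf B}$ be ${\bf H}\,{\rm diag}({\bf L})$ with the columns in $\mathcal{A}$ set to zero.

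Gordon's form of Chevet's inequality \cite{gordon} states that, for a standard Gaussian $m\times n$ matrix ${\bf G}$ and a fixed vector $\boldsymbol\ell$,
$$
\E\|{\bf G}\,{\rm diag}(\boldsymbol\ell)\|\le\|\boldsymbol\ell\|+\sqrt m\,\|\boldsymbol\ell\|_\infty .
$$
Hence $\E\|{\bf B}\|\le2\sqrt P$. The norm $\|{\bf B}\|$ is a $\sqrt{P/m}$-Lipschitz function of $\sqrt m\,{\bf H}$. By Gaussian concentration, $\|{\bf B}\|^2\le5P$ with probability tending to one. Fix an ${\bf H}$ that satisfies both norm bounds.

Letting the users cooperate gives $C({\bf H},{\bf L})\le\max I({\bf b};{\bf y})$, where the maximum is over the laws of ${\bf b}$. Take any such law and write $I({\bf b};{\bf y})=mR$ bits. The entropy of ${\bf b}$ is at least $mR$ bits. So $R\le\beta$, and the relative entropy of this law with respect to the uniform law is at most $m(\beta-R)\ln2$ nats.

For uniform signs ${\bf b}'$ and an independent ${\bf g}\sim\mathcal{N}({\bf 0},{\bf I}_m)$, the inequality $\cosh u\le e^{u^2/2}$ gives
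$$
\E e^{\|{\bf Bb}'\|^2/(20P)}=\E e^{{\bf g}^T{\bf Bb}'/\sqrt{10P}}\le\E e^{\|{\bf B}^T{\bf g}\|^2/(20P)}\le\E e^{\|{\bf g}\|^2/4}=2^{m/2}.
$$
The variational formula for relative entropy then yields $\E\|{\bf Bb}\|^2\le20Pm(\beta-R+\frac12)\ln2$. The antennas in $\mathcal{A}$ contribute a vector of squared norm at most $5mP$. Therefore
$$
\tfrac1m\E\|{\bf Hx}\|^2\le10P+40P\big(\beta-R+\tfrac12\big)\ln2\le28P(1+\beta-R).
$$
The maximum-entropy property of the Gaussian law now gives $2^{2R}-1\le28\,\SNR\,(1+\beta-R)$. If $R\ge3$, it follows that $R-3$ belongs to the set in \eqref{eq:Rstar}. In all cases $R\le R^\star+3$.

\subsection{Achievability}
There is nothing to prove if $R^\star\le5$, so assume $R^\star>5$. Put
$$
\Gamma=1+\beta-R^\star\ge1,\qquad\nu=P/43,\qquad\rho=2\Gamma\nu/\pi .
$$
The first $n_1=\lfloor\Gamma m\rfloor$ antennas have the common gain $\ell=\sqrt{\nu/\Gamma}$ and channel ${\bf H}_1$. The others have channel ${\bf H}_2$ and the gains \eqref{eq:gains}, with $\beta$ replaced by $\beta-\Gamma=R^\star-1$. The total power is at most $\nu+42\nu=P$.

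Let ${\bf s}\sim\mathcal{N}({\bf 0},{\bf I}_m)$ and ${\bf e}={\bf s}/\|{\bf s}\|$. The first group transmits ${\bf x}_1=\ell\,{\rm sign}({\bf H}_1^T{\bf e})$, so
$$
{\bf H}_1{\bf x}_1=\ell\,\|{\bf H}_1^T{\bf e}\|_1\,{\bf e}+({\bf I}-{\bf ee}^T){\bf H}_1{\bf x}_1 .
$$
Given ${\bf s}$, the matrix $({\bf I}-{\bf ee}^T){\bf H}_1$ is independent of ${\bf H}_1^T{\bf e}$. By the law of large numbers,
$$
\frac{\ell\,\|{\bf H}_1^T{\bf e}\|_1}{\sqrt m}\to\sqrt\rho,\qquad\frac{\|({\bf I}-{\bf ee}^T){\bf H}_1{\bf x}_1\|^2}{m}\to\nu
$$
in probability. The residual ${\bf r}=\sqrt\rho\,{\bf s}-{\bf H}_1{\bf x}_1$ thus satisfies $\|{\bf r}\|^2/m\to\nu$, and it is independent of ${\bf H}_2$.

The second group runs Algorithm \ref{alg} on ${\bf r}$, with $K\le40(R^\star)^2$. Theorems \ref{th:law}(a) and \ref{th:geo} and the continuity of $D$ give
$$
\tfrac1m\|{\bf Hx}-\sqrt\rho\,{\bf s}\|^2\to D(\nu)\le448\cdot2^{-2R^\star}\nu
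$$
in probability. By uniform integrability, the convergence also holds in $L^1$.

Let $\varepsilon_k=\E[(s_k-y_k/\sqrt\rho)^2\mid{\bf H}]$. Then, in probability,
$$
\frac1m\sum_{k=1}^m\varepsilon_k\to\frac{D(\nu)+\sigma^2}{\rho}\le\frac\pi2\Big(448\cdot2^{-2R^\star}+\frac{43}{\Gamma\,\SNR}\Big)\le\frac\pi2(448+44)\,2^{-2R^\star}<2^{10-2R^\star}.
$$
The second inequality uses $\Gamma\,\SNR\ge2^{2R^\star}-1$, which holds by \eqref{eq:Rstar}.

Fix ${\bf H}$, and let the users have independent i.i.d.\ Gaussian codebooks. The precoder acts on each symbol vector separately, with fresh randomness, so user $k$ sees a memoryless channel from $s_k$ to $y_k$. Treating the other users as noise achieves the rate $I(s_k;y_k)\ge\frac12\log_2(1/\varepsilon_k)$. By Jensen's inequality, the sum of these rates is at least $m(R^\star-5)$ with probability tending to one.

\section{Technical lemmas}\label{app:lemmas}
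Both lemmas concern the scalar channel $Y_\gamma$. The first collects known facts. The expansion property used in the second is a one-dimensional relative of Caffarelli's contraction theorem \cite{caffarelli}.

\begin{lemma}\label{lem:mmse}
We have $M(0)=1$, $0<M/2\le-M'\le M$ and $\int_0^\infty M(\gamma)\,d\gamma=2\ln2$.
\end{lemma}
\begin{proof}
The law of $Y_\gamma$ has density $e^{-\gamma/2}\cosh y$ with respect to that of $W_\gamma$. Hence
$$
M(\gamma)=e^{-\gamma/2}\,\E\sech W_\gamma>0 .
$$
The factor $\E\sech(\sqrt\gamma\,G)$ is non-increasing, which gives $-M'\ge M/2$. Since $\sech''=\sech-2\sech^3$, the heat equation gives $-M'(\gamma)=e^{-\gamma/2}\,\E\sech^3W_\gamma\le M(\gamma)$. By the I-MMSE relation \cite{gsv}, $\frac{d}{d\gamma}I(B;Y_\gamma)=M(\gamma)/2$ in nats. This mutual information increases from $0$ to $\ln2$, which gives the integral.
\end{proof}

\begin{lemma}\label{lem:stein}
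For $0\le\gamma\le\gamma'$, we have $a(\gamma,\gamma')\ge\sqrt{\gamma'-\gamma}\;M(\gamma')$.
\end{lemma}
\begin{proof}
The function $\phi\circ\Phi^{-1}$ is concave, because its derivative is $-\Phi^{-1}$. Applying it to both sides of the equation in \eqref{eq:psi} gives
$$
\phi(g)\ge p\,\phi(\tau-\sqrt\eta)+(1-p)\phi(\tau+\sqrt\eta).
$$
The ratio of the left side to the right side is $\partial\tau/\partial g$. Hence $\partial\Psi/\partial g\ge\sqrt\eta$. With $\eta=\gamma'-\gamma$, Gaussian integration by parts gives
$$
a(\gamma,\gamma')=\E\Big[\frac{\partial\Psi}{\partial g}\,(1-\tanh^2\Psi)\Big]\ge\sqrt\eta\;\E[1-\tanh^2Y_{\gamma'}],
$$
where $\Psi$ and its derivative are evaluated at $(Y_\gamma,\eta,G)$.
\end{proof}

\end{document}
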